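\documentclass[12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\mathop{\rm dom}\nolimits}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Stability of Infinite-dimensional Sampled-data
Systems under Small Desch-Schappacher Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wakaiki proved that an exponentially stable linear sampled-data system on a
Banach space, with periodic sampling, bounded feedback, and a possibly
unbounded control operator, remains exponentially stable under sufficiently
small Desch-Schappacher perturbations. We give a short proof of this theorem
under the same hypotheses. On each sampling interval, the perturbed trajectory
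is compared with the nominal trajectory that holds the same input. The control
operator cancels, and two scalar inequalities complete the argument. The proof
also yields an explicit bound on the size of the perturbations that are
tolerated.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $X$ and $U$ be Banach spaces and fix a sampling period $\tau>0$. We study
the sampled-data system
\begin{equation}
\label{eq:plant}
\left\{
\begin{aligned}
\dot x(t) &= (A+D)x(t)+Bu(t), \quad t\geq 0;\qquad x(0)= x^0 \in X,\\
u(t) &= Fx(k\tau),\quad k\tau\leq t < (k+1)\tau,~ k=0,1,2,\dots.
\end{aligned}
\right.
\end{equation}
Here $A$ generates a strongly continuous semigroup $(T(t))_{t\geq0}$ on $X$,
and $F:X\to U$ is bounded and linear. The control operator $B$ and the
perturbation $D$ are bounded linear maps into the extrapolation space
$X_{-1}\supset X$, which allows them to act through the boundary conditions of
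a partial differential equation. We take $D$ from the Desch-Schappacher class
\cite{Desch1989}, \cite[Section~III.3.a]{Engel2000}. No admissibility
condition is imposed on $B$. The system with $D=0$ is called nominal.

The robustness of exponential stability for such systems was first established
with one of $B$ and $D$ bounded. Wakaiki and Yamamoto \cite{WY2020} treated
bounded control operators together with Miyadera-Voigt perturbations and, for
analytic semigroups, relatively bounded perturbations. Wakaiki and Sano
\cite{WS2022} treated unbounded control operators and compact feedback on
Hilbert spaces, with Lipschitz perturbations that take values in $X$. Wakaiki
\cite[Theorem~3.1]{Wakaiki2021} then allowed both operators to be unbounded:
if the nominal system is exponentially stable with decay rate greater than
$\omega\geq0$ and $D_0$ is a Desch-Schappacher perturbation, then the same
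stability property holds for $D=cD_0$ whenever $c\geq0$ is small enough.

The proof in \cite{Wakaiki2021}, the only one of which we are aware, has four
steps. Exponential stability is converted into the power stability of a
discretized system, following \cite{Rebarber1998}. Power stability is shown to
be robust by a stability radius theorem of \cite{Wirth1994}. The perturbed
semigroup is shown to converge in norm as $c\downarrow0$, by an induction over
time intervals. Finally, the perturbed input operator is shown to converge in
norm. This last step, where $B$ and $D$ meet, is the longest. It rests on a
resolvent representation of the input operator and on estimates for the
perturbed resolvent.

The purpose of this paper is to prove the same theorem without these steps.
At each sampling instant we start a nominal trajectory from the current state
of the perturbed one. Until the next sampling instant both receive the same
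input, so their difference satisfies an equation in which $B$ does not occur.
The definition of the Desch-Schappacher class bounds this difference, and a
norm adapted to the nominal system turns the bound into exponential decay.
Neither the perturbed semigroup nor a resolvent appears in the estimates. We
also obtain a formula for the threshold on $c$.

The tools are classical. The adapted norm is the usual supremum-type Lyapunov
function. Such norms were used for sampled-data systems by Logemann, Rebarber,
and Townley \cite[proof of Theorem~3.1]{Logemann2003}; see also
\cite{Katz2025} and, for impulsive systems, \cite{Briat2026}. The closest
earlier argument is that of \cite{WS2022}, which writes the solution as a
nominal term plus a convolution with the perturbation and then uses Gronwall's
inequality and an adapted norm. When $D$ maps out of $X$, the integrand can no
longer be estimated directly in $X$. We replace Gronwall's inequality by an
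absorption argument, the scalar counterpart of the Neumann series in the proof
of \cite[Theorem~III.3.1]{Engel2000}. What we add is the observation that this
combination suffices when $B$ and $D$ are both unbounded.

Section~\ref{sec:preliminaries} recalls the setting of \cite{Wakaiki2021}.
The theorem and its proof are in Section~\ref{sec:main_result}. In
Section~\ref{sec:example} we evaluate the threshold for a heat equation.

\paragraph*{Notation}
We write $\mathbb{Z}_+=\{0,1,2,\dots\}$ and $\mathbb{R}_+=[0,\infty)$, and
$\lceil r\rceil$ is the least integer not smaller than $r$. The symbols
$\mathcal{L}(X,Y)$, $\dom(A)$, and $\varrho(A)$ stand for the bounded linear
operators from $X$ to $Y$, the domain of $A$, and its resolvent set, and
$\mathcal{L}(X):=\mathcal{L}(X,X)$. Continuous and continuously differentiable
functions from an interval $J$ to $Y$ form the spaces $C(J,Y)$ and $C^1(J,Y)$.
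We assume that $X\neq\{0\}$. Both the norm of $X$ and operator norms are
written $\|\cdot\|$.

\section{Preliminaries}
\label{sec:preliminaries}
This section contains the definitions and the textbook facts that are needed
to state the theorem.

\subsection{Extrapolation spaces}
Fix $\lambda\in\varrho(A)$. The space $X_{-1}$ is obtained by completing $X$
in the norm $\|(\lambda I-A)^{-1}y\|$; another choice of $\lambda$ gives an
equivalent norm. The semigroup $(T(t))_{t\geq0}$ extends to a strongly
continuous semigroup $(T_{-1}(t))_{t\geq0}$ on $X_{-1}$. Its generator
$A_{-1}$ extends $A$ and has domain $X$, and the graph norm of $A_{-1}$ is
equivalent to the norm of $X$ \cite[Section~II.5]{Engel2000}.

We shall use the variation of constants formula in $X_{-1}$. If
$g\in C([0,\tau],X_{-1})$ and $z\in C([0,\tau],X)\cap C^1([0,\tau],X_{-1})$
satisfy $\dot z=A_{-1}z+g$ and $z(0)=0$, then
\begin{equation}
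\label{eq:VCF}
z(t)=\int_0^t T_{-1}(t-s)g(s)\,\mathrm{d}s,\qquad 0\leq t\leq\tau,
\end{equation}
because $s\mapsto T_{-1}(t-s)z(s)$ has the derivative $T_{-1}(t-s)g(s)$.

\subsection{Desch-Schappacher perturbations}
For $t_0>0$, let $\mathcal{X}_{t_0}$ be the Banach space of strongly
continuous functions $Q:[0,t_0]\to\mathcal{L}(X)$, normed by
$\|Q\|_\infty:=\sup_{0\leq s\leq t_0}\|Q(s)\|$. Given
$D\in\mathcal{L}(X,X_{-1})$, put
\[
(V_DQ)(t)y:=\int_0^tT_{-1}(t-s)DQ(s)y\,\mathrm{d}s,
\qquad Q\in\mathcal{X}_{t_0},~t\in[0,t_0],~y\in X,
\]
with the integral taken in $X_{-1}$. We write
$D\in\mathcal{S}^{\rm DS}_{t_0}$, and call $D$ a {\em Desch-Schappacher
perturbation}, if $V_D$ is a bounded operator on $\mathcal{X}_{t_0}$ with
$\|V_D\|<1$. Note that $V_{cD}=cV_D$.

The next theorem is \cite[Theorem~III.3.1 and part (iv) of its
proof]{Engel2000}. It serves only to show that \eqref{eq:plant} has a unique
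solution, and it plays no part in the stability estimates.

\begin{theorem}
\label{thm:generation}
Let $D\in\mathcal{S}^{\rm DS}_{t_0}$. The restriction $A_D$ of $A_{-1}+D$ to
$\{y\in X:(A_{-1}+D)y\in X\}$ generates a strongly continuous semigroup
$(T_D(t))_{t\geq0}$ on $X$. For all large $\lambda>0$, one has
$\|(\lambda I-A_{-1})^{-1}D\|<1$ and
\[
(\lambda I-A_D)^{-1}
=\big(I-(\lambda I-A_{-1})^{-1}D\big)^{-1}(\lambda I-A)^{-1}.
\]
\end{theorem}

By the last identity, $A_D$ and $A$ have the same extrapolation space. The
generator of the extended semigroup $((T_D)_{-1}(t))_{t\geq0}$ is
$G:=A_{-1}+D$ with domain $X$, since both operators belong to
$\mathcal{L}(X,X_{-1})$ and coincide on the dense subspace $\dom(A_D)$.

\subsection{Solution of the abstract evolution equation \eqref{eq:plant}}
Let $B\in\mathcal{L}(U,X_{-1})$, $F\in\mathcal{L}(X,U)$, and
$D\in\mathcal{S}^{\rm DS}_{t_0}$. A {\em solution} of \eqref{eq:plant} is a
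function $x\in C(\mathbb{R}_+,X)$ with $x(0)=x^0$ whose restriction to each
interval $[k\tau,(k+1)\tau]$ is continuously differentiable in $X_{-1}$ and
satisfies
\begin{equation}
\label{eq:ODE}
\dot x(t)=(A_{-1}+D)x(t)+BFx(k\tau).
\end{equation}
This is the notion used in \cite{Wakaiki2021}. There is exactly one solution,
given recursively by
\begin{equation}
\label{eq:solution}
x(k\tau+t)=T_D(t)x(k\tau)+\int_0^t(T_D)_{-1}(s)BFx(k\tau)\,\mathrm{d}s,
\qquad 0\leq t\leq\tau.
\end{equation}
Indeed, let $y:=x(k\tau)\in X$, and denote the right-hand side by $w(t)$. The
basic identities for a generator \cite[Lemma~II.1.3]{Engel2000} give
$w(t)\in\dom(G)=X$ and
\[
\dot w(t)=(T_D)_{-1}(t)(Gy+BFy)=Gw(t)+BFy.
\]
Thus $w$ and $Gw$ are continuous in $X_{-1}$, so $w$ is continuous in $X$.
Uniqueness follows from \eqref{eq:VCF}, applied to $A_D$ in place of $A$ and
to the difference of two solutions.

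Let $\Phi(t)x^0$ denote the solution of the nominal system. By uniqueness,
each $\Phi(t)$ is linear and
\begin{equation}
\label{eq:periodic}
\Phi(0)=I,\qquad \Phi(t+\tau)=\Phi(t)\Phi(\tau)\quad\forall t\geq0.
\end{equation}

\begin{definition}[Exponential stability]
Let $\omega\geq0$. The system \eqref{eq:plant} is {\em exponentially stable
with decay rate greater than $\omega$} if, for some $M\geq1$ and
$\alpha>\omega$, its solutions satisfy $\|x(t)\|\leq Me^{-\alpha t}\|x^0\|$
for all $x^0\in X$ and $t\geq0$.
\end{definition}

\section{Robustness analysis of exponential stability}
\label{sec:main_result}
We prove \cite[Theorem~3.1]{Wakaiki2021} in the following quantitative form.

\begin{theorem}
\label{thm:main}
Let $X$ and $U$ be Banach spaces, let $A$ generate a strongly continuous
semigroup $(T(t))_{t\geq0}$ on $X$, and let $B\in\mathcal{L}(U,X_{-1})$,
$F\in\mathcal{L}(X,U)$, and $\tau,t_0>0$. Assume that the nominal system is
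exponentially stable with decay rate greater than $\omega\geq0$, and choose
$M\geq1$ and $\alpha>\omega$ with $\|\Phi(t)\|\leq Me^{-\alpha t}$ for all
$t\geq0$. Set
\begin{equation}
\label{eq:constants}
K:=\Big\lceil\frac{\tau}{t_0}\Big\rceil\sup_{0\leq t\leq\tau}\|T(t)\|,\qquad
\eta:=e^{-\omega\tau}-e^{-\alpha\tau},\qquad
c^*:=\frac{\eta}{K(M+\eta)}\in(0,1).
\end{equation}
Then \eqref{eq:plant} is exponentially stable with decay rate greater than
$\omega$ for every $D\in\mathcal{S}^{\rm DS}_{t_0}$ with $\|V_D\|<c^*$. In
particular, this holds for $D=cD_0$ whenever
$D_0\in\mathcal{S}^{\rm DS}_{t_0}$ and $c\in[0,c^*]$.
\end{theorem}

We first restate the bound on $V_D$ for vector-valued functions on a whole
sampling interval. In the language of systems theory, $D$ is admissible for
continuous inputs (cf.\ \cite{Preussler2026}), and the subdivision below is
the standard way to change the time horizon of an admissibility estimate
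\cite{Weiss1989}.

\begin{lemma}
\label{lem:convolution}
Let $D\in\mathcal{S}^{\rm DS}_{t_0}$ and let $K$ be as in
\eqref{eq:constants}. For $f\in C([0,\tau],X)$ and $t\in[0,\tau]$, the
integral below belongs to $X$, and
\[
\left\|\int_0^tT_{-1}(t-s)Df(s)\,\mathrm{d}s\right\|
\leq K\|V_D\|\max_{0\leq s\leq\tau}\|f(s)\|.
\]
\end{lemma}

\begin{proof}
By the Hahn-Banach theorem, there are $v\in X$ and a linear functional
$\varphi$ with $\|v\|=\|\varphi\|=\varphi(v)=1$. Let
$n:=\lceil\tau/t_0\rceil$ and $h:=t/n\leq t_0$. For $0\leq j<n$, define
$Q_j\in\mathcal{X}_{t_0}$ by $Q_j(s)y:=\varphi(y)f(\min\{jh+s,\tau\})$. Then
$\|Q_j\|_\infty\leq\max_s\|f(s)\|$, and $Q_j(s)v=f(jh+s)$ for
$0\leq s\leq h$. Cutting $[0,t]$ at the multiples of $h$ gives
\[
\int_0^tT_{-1}(t-s)Df(s)\,\mathrm{d}s
=\sum_{j=0}^{n-1}T\big(t-(j+1)h\big)(V_DQ_j)(h)v,
\]
and the triangle inequality yields the estimate.
\end{proof}

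\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define a norm on $X$ by $|y|:=\sup_{t\geq0}e^{\alpha t}\|\Phi(t)y\|$. By the
hypothesis and \eqref{eq:periodic}, for all $y\in X$ and $t\geq0$,
\begin{equation}
\label{eq:norm}
\|\Phi(t)y\|\leq|y|\leq M\|y\|,\qquad
|\Phi(\tau)y|\leq e^{-\alpha\tau}|y|.
\end{equation}
Put $q:=K\|V_D\|$. The condition $\|V_D\|<c^*$ says that $q<\eta/(M+\eta)$.
Hence $q<1$ and
\[
\theta:=e^{-\alpha\tau}+\frac{Mq}{1-q}<e^{-\alpha\tau}+\eta
=e^{-\omega\tau}\leq1.
\]

Let $x$ be the solution of \eqref{eq:plant}. For $k\in\mathbb{Z}_+$, set
$x_k:=x(k\tau)$ and $m_k:=\max_{0\leq t\leq\tau}\|x(k\tau+t)\|$, which is
finite by continuity. On $[0,\tau]$, the trajectories $t\mapsto x(k\tau+t)$
and $t\mapsto\Phi(t)x_k$ have the same initial state $x_k$ and the same input
$Fx_k$. By \eqref{eq:ODE}, their difference $z$ satisfies
\[
\dot z(t)=A_{-1}z(t)+Dx(k\tau+t),\qquad z(0)=0.
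\]
Therefore \eqref{eq:VCF} and Lemma~\ref{lem:convolution} give
\begin{equation}
\label{eq:key}
\|x(k\tau+t)-\Phi(t)x_k\|\leq qm_k,\qquad 0\leq t\leq\tau.
\end{equation}
We combine \eqref{eq:key} with \eqref{eq:norm} twice, first for all
$t\in[0,\tau]$ and then for $t=\tau$, to obtain
\[
m_k\leq|x_k|+qm_k,\qquad |x_{k+1}|\leq e^{-\alpha\tau}|x_k|+Mqm_k.
\]
The first inequality gives $m_k\leq|x_k|/(1-q)$, and the second then gives
$|x_{k+1}|\leq\theta|x_k|$. Thus, for $k\tau\leq t\leq(k+1)\tau$,
\[
\|x(t)\|\leq m_k\leq\frac{M\theta^k}{1-q}\|x^0\|
\leq\frac{M}{(1-q)\theta}\,e^{-\widetilde\omega t}\|x^0\|,
\qquad\widetilde\omega:=-\frac{\log\theta}{\tau}>\omega.
\]
Finally, if $D_0\in\mathcal{S}^{\rm DS}_{t_0}$ and $c\in[0,c^*]$, then
$\|V_{cD_0}\|\leq c^*\|V_{D_0}\|<c^*<1$, so the above applies to $D=cD_0$.
\end{proof}

\begin{remark}
The proof uses neither the formula \eqref{eq:solution} nor the linearity of
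the perturbed equation. Suppose that $Dx(t)$ in \eqref{eq:ODE} is replaced by
$D_0\psi(t,x(t))$, where $D_0\in\mathcal{S}^{\rm DS}_{t_0}$ and
$\psi:\mathbb{R}_+\times X\to X$ is continuous with
$\|\psi(t,y)\|\leq c^*\|y\|$. Then \eqref{eq:key} holds with
$q=Kc^*\|V_{D_0}\|$, and so every solution obeys the same decay estimate. We
make no claim about the existence of solutions in this generality.
\end{remark}

\section{Example}
\label{sec:example}
We evaluate the threshold for the heated rod of
\cite[Section~4.1]{Wakaiki2021}. Let $X=L^2(0,1)$, $U=\mathbb{C}$, and
$F,H\in\mathcal{L}(X,\mathbb{C})$. The temperature $w(\xi,t)$ satisfies
\[
w_t=w_{\xi\xi},\qquad w_\xi(1,t)=Fw(\cdot,k\tau),\qquad
w_\xi(0,t)=Hw(\cdot,t)
\]
for $0<\xi<1$ and $k\tau\leq t<(k+1)\tau$. Its abstract form is
\eqref{eq:plant}, where $A$ is the Neumann Laplacian, $Bu=u\delta_1$, and
$Dy=-(Hy)\delta_0$, with $\delta_\xi\in X_{-1}$ the Dirac mass at $\xi$.

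Let $g(t):=T_{-1}(t)\delta_0$. Expanding in the orthonormal eigenfunctions $1$
and $\sqrt2\cos(n\pi\xi)$, $n\geq1$, we find for $t>0$ that
\[
\|g(t)\|^2=1+2\sum_{n=1}^\infty e^{-2n^2\pi^2t}
\leq1+2\int_0^\infty e^{-2\sigma^2\pi^2t}\,\mathrm{d}\sigma
=1+(2\pi t)^{-1/2}.
\]
Hence
$\int_0^\tau\|g(t)\|\,\mathrm{d}t
\leq\tau+\frac43(2\pi)^{-1/4}\tau^{3/4}\leq\tau+\tau^{3/4}$.
Take $t_0=\tau$. The function $(V_DQ)(\cdot)y$ is the convolution of the
integrable $X$-valued function $-g$ with the continuous scalar function
$HQ(\cdot)y$. It follows that $V_D$ is bounded on $\mathcal{X}_\tau$, with
$\|V_D\|\leq(\tau+\tau^{3/4})\|H\|$. Moreover $K=1$, because the heat
semigroup is contractive.

Suppose now that the nominal system satisfies
$\|\Phi(t)\|\leq Me^{-\alpha t}$ with $M\geq1$ and $\alpha>\omega\geq0$. By
Theorem~\ref{thm:main}, the perturbed rod is exponentially stable with decay
rate greater than $\omega$ whenever
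\[
\|H\|<\frac{1}{\tau+\tau^{3/4}}\cdot
\frac{e^{-\omega\tau}-e^{-\alpha\tau}}{M+e^{-\omega\tau}-e^{-\alpha\tau}}.
\]

\section{Conclusion}
Wakaiki's robustness theorem follows from the single estimate \eqref{eq:key},
read in a norm adapted to the nominal system. The unbounded control operator
needs no estimate of its own, because it cancels between two trajectories that
hold the same input. The resulting threshold depends on $B$ and $F$ only
through the nominal constants $M$ and $\alpha$. It is a sufficient bound, and
we do not claim that it is optimal.

\end{document}
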